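# A Counting Proof That Sampled Colormap Intervals Have Nearly Equal Mass

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sorting a random sample and cutting it into $v$ equal blocks is a cheap way to adapt a colormap to data. Bennett, Comandur, and Pinar showed that, if no single value has probability above $1/(100v)$, then $O(v\log(2v/\delta))$ independent samples suffice for all the resulting intervals to have mass $(1\pm 1/20)/v$, except with probability $\delta$. We give a short, self-contained proof of their theorem, including its bound on the mass outside the sampled range. The proof counts the places where additional random points can be inserted into the sorted sample, and then applies Markov's inequality. One estimate rules out heavy intervals, light intervals, and heavy tails. It needs no Chernoff bound, no grid, and no reduction to a continuous distribution.

## 1 Introduction

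> The theory of probabilities is at bottom only common sense reduced to calculus.
> — Pierre-Simon Laplace, *A Philosophical Essay on Probabilities*

A colormap that spreads its colors evenly over the range of a dataset may spend most of them on values that hardly occur. Bennett, Comandur, and Pinar [1] spread the colors over intervals containing equally many points of a random sample. Their main theorem [1, Theorem 5.5] says that, when no single value is too frequent, these intervals very likely contain almost equal fractions of the whole dataset.

The difficulty is that the intervals depend on the sample, so a concentration bound for a fixed interval does not apply to them. The usual remedy is first to remove this dependence and then to invoke such a bound. Both steps can be skipped. The $k$th moment of an interval's mass is the probability that $k$ new points all fall inside it. That probability is controlled by the relative order of the old and new points, which is uniformly random.

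This paper contributes the following:

- We prove the main theorem of [1] with the same hypothesis, conclusions, and order of sample size, and with an explicit constant. The only probabilistic tools are symmetry, Markov's inequality, and the union bound.
- We show that the one lemma in this proof also gives the other guarantee of [1], on detecting frequent values.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4.1 contains the entire proof of the main theorem, and Section 4.2 treats frequent values. Section 5 compares the proof with its alternatives, and Section 6 concludes.

## 2 Related Work

The mass between two order statistics is the subject of the classical theory of tolerance limits. Wilks [16] showed that it has a beta distribution when the population has a continuous density, and Tukey [14] treated general unions of blocks. Scheffé and Tukey [11] extended tolerance limits to arbitrary distributions. Our use of open intervals for upper bounds and closed intervals for lower bounds goes back to them. Tail bounds for the beta distribution appear in the work of Elder [4], who starts from its raw moments, and Skorski [13], who obtains sharp Bernstein-type bounds. Inequalities like our Lemma 4.2 follow by combining [11] and [13], so we do not claim that inequality as new.

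In computer science, the same sampling procedure is used to choose splitters in sample sort [2] and to build equi-depth histograms [3, 6].

The closest precedent for our counting step is the distribution of the number of future observations that exceed an order statistic, studied by Gumbel and von Schelling [7]. Marques [9] derives it for conformal prediction by inserting future observations one at a time, as we do, and then identifies the limiting beta law through de Finetti's theorem. The product in (1) below is a special case of that formula. Drawing a second sample solely for the analysis is familiar from Vapnik and Chervonenkis [15]. Using a single high moment in place of the Chernoff method is also well established [10, 12]. Our contribution is to combine these ideas into a direct proof of the theorem that never identifies the distribution of any interval's mass.

## 3 Background

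Let $\mathscr D$ be a distribution on $\mathbb R$. Write $P(A)$ for the mass of a set $A$, and $p_r=P(\{r\})$. In [1] the distribution is discrete, but we will not need this. Draw $s$ independent *samples* from $\mathscr D$ and sort them as $x_1\le\dots\le x_s$. Put $x_0=-\infty$ and $x_{s+1}=+\infty$.

The sample defines $s+1$ *gaps* $[x_h,x_{h+1}]$, $0\le h\le s$, some of which may be single points. Let $J$ be a nonempty proper subset of $\{0,\dots,s\}$, fixed before sampling. Its *region* is what remains of the line when all the other gaps are deleted:
$$G_J=\mathbb R\setminus\bigcup_{h\notin J}[x_h,x_{h+1}].$$
The *share* of this region is the number $|J|/(s+1)$. We use only two kinds of region, which come from $J=\{i,\dots,j-1\}$ and from its complement:

- the open interval $(x_i,x_j)$, with share $\frac{j-i}{s+1}$;
- the set $\mathbb R\setminus[x_i,x_j]$, with share $1-\frac{j-i}{s+1}$.

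These descriptions hold whether or not samples are tied.

## 4 From Ranks to Mass

### 4.1 Finding intervals of equal mass

We recall the procedure of [1].

> `find-intervals`$(s,b)$
> **Inputs:** a sample size $s$ and a block size $b$ dividing $s$
> **Output:** $v=s/b$ intervals
>
> 1. Draw and sort $s$ independent samples from $\mathscr D$.
> 2. Return $B_\ell=[x_{(\ell-1)b+1},\,x_{\ell b})$ for $\ell=1,\dots,v$.

The following is Theorem 5.5 of [1], with its sufficiently large constant $c$ made explicit.

**Theorem 4.1.** *Let $v$ be a positive integer, $\delta\in(0,1)$, and $c\ge 80000$. Let $s=bv$ for an integer $b\ge c\ln(cv/\delta)$. Assume that $p_r\le 1/(100v)$ for every $r$. Then, with probability greater than $1-\delta$, every output interval $B$ satisfies*
$$\frac{1-1/20}{v}\le P(B)\le\frac{1+1/20}{v},$$
*and both $P((-\infty,x_1))$ and $P((x_s,+\infty))$ are at most $1/(50v)$.*

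All four bounds come from one fact: the mass of a region is rarely much larger than its share.

**Lemma 4.2.** *Let $G$ be a region with share $\mu$. If $\min(\mu,1-\mu)\le\lambda$ and $0<\eta\le\lambda$, then*
$$\Pr[P(G)>\mu+\eta]\le\exp\left(-\frac{s\eta^2}{8\lambda}\right).$$

*Proof.* Let $G=G_J$ and $k=\left\lceil \frac{s\eta}{2(1-\mu)}\right\rceil$. Draw $k$ more independent points from $\mathscr D$, called *probes*. The probability that they all lie in $G$ is $\mathbf E[P(G)^k]$.

Sort the samples and probes together, breaking ties uniformly at random. By symmetry, all $(s+k)!$ orders are equally likely. So if we build this order by inserting the probes one at a time into the list of samples, each probe takes a uniformly random place, independently of the earlier insertions.

Call a place *allowed* if the number of samples before it belongs to $J$. A probe preceded by exactly $h$ samples lies in $[x_h,x_{h+1}]$, so a probe in $G$ must take an allowed place. Initially $|J|$ of the $s+1$ places are allowed, and a probe inserted at an allowed place splits it into two allowed places. Therefore
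$$\mathbf E[P(G)^k]\le\prod_{t=0}^{k-1}\frac{|J|+t}{s+1+t}
=\prod_{t=0}^{k-1}\left(\mu+\frac{t(1-\mu)}{s+1+t}\right)
\le\left(\mu+\frac\eta2\right)^k,\tag{1}$$
where the last step uses $t(1-\mu)<s\eta/2$ for $t\le k-1$. Markov's inequality and $1-z\le e^{-z}$ give
$$\Pr[P(G)>\mu+\eta]\le\left(1-\frac{\eta}{2(\mu+\eta)}\right)^k
\le\exp\left(-\frac{s\eta^2}{4(\mu+\eta)(1-\mu)}\right).$$
Finally, $(\mu+\eta)(1-\mu)\le\mu(1-\mu)+\eta\le2\lambda$. □

*Proof of Theorem 4.1.* Put $\lambda=1/v$, $\eta=1/(100v)$, and $\beta=(b-1)/(s+1)$. Since $b\ge200$,
$$0\le\frac1v-\beta=\frac{s+b}{s(s+1)}\le\frac2s\le\eta.\tag{2}$$
For each output interval $[x_i,x_j)$, apply the lemma to $(x_i,x_j)$ and to $\mathbb R\setminus[x_i,x_j]$, whose shares are $\beta$ and $1-\beta$. Apply it also to the tails $(x_0,x_1)$ and $(x_s,x_{s+1})$, each of share $1/(s+1)$. The probability that any of these $2v+2$ regions has mass exceeding its share by more than $\eta$ is at most
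$$(2v+2)\,e^{-b/80000}\le4v\cdot\frac{\delta}{cv}<\delta.$$

Suppose that none does. Then each tail has mass at most $1/(s+1)+\eta\le2\eta=1/(50v)$. A single point has mass at most $\eta$, so each output interval $B=[x_i,x_j)$ satisfies
$$\beta-2\eta\le P([x_i,x_j])-\eta\le P(B)\le P((x_i,x_j))+\eta\le\beta+2\eta.$$
By (2), $|P(B)-1/v|\le3\eta<1/(20v)$. □

**Remark.** For any $b\ge2$ and $\varepsilon\in(0,1]$, the same argument can be run with $\eta=\varepsilon/v$ and no hypothesis on $\mathscr D$. It shows that, with probability at least $1-4ve^{-\varepsilon^2b/8}$, every output interval satisfies $|P(B)-1/v|\le\varepsilon/v+2/s+\sup_r p_r$.

### 4.2 Finding frequent values

The proof of the main theorem is complete. In [1], some of the auxiliary results also support a second guarantee, Theorem 5.2 there. Lemma 4.2 replaces them in that role too.

**Theorem 4.3.** *Let $\tau,\delta\in(0,1)$, $c\ge600$, and $s\ge(c/\tau)\ln(c/(\tau\delta))$. Let $I$ be the set of values occurring more than $s\tau/2$ times among $s$ independent samples from $\mathscr D$. With probability greater than $1-\delta$, the set $I$ contains every $r$ with $p_r>\tau$ and no $r$ with $p_r<\tau/8$.*

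*Proof.* Put $n=\lfloor s\tau/2\rfloor$. Since $s\tau\ge16$, both $n/(s+1)$ and $(n+1)/(s+1)$ lie in $[3\tau/8,5\tau/8]$. Apply Lemma 4.2, with $\lambda=\tau$ and $\eta=\tau/4$, to the regions $(x_i,x_{i+n+1})$ for $0\le i\le s-n$ and $\mathbb R\setminus[x_i,x_{i+n}]$ for $1\le i\le s-n$. Using $s\tau\le256e^{s\tau/256}$, the total failure probability is at most
$$2se^{-s\tau/128}\le(512/\tau)\,e^{-s\tau/256}\le512\,\delta/c<\delta.$$
Otherwise, $P((x_i,x_{i+n+1}))\le7\tau/8$ and $P([x_i,x_{i+n}])\ge\tau/8$ for all $i$ in the respective ranges.

If $r\in I$, then $x_i=x_{i+n}=r$ for some $i$, so $p_r\ge\tau/8$. If $r\notin I$, let $a$ be the number of samples below $r$, and put $i=\min(a,s-n)$. Since $r$ occurs at most $n$ times, $x_i<r<x_{i+n+1}$, so $p_r\le7\tau/8$. □

## 5 Comparison of Proofs

We know of three other elementary routes to Theorem 4.1. The first is the proof in [1]. The second and third are adaptations of standard arguments, and they are the shortest alternatives we know.

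| Route | Handling of the random endpoints | Concentration result used | Events in the union bound |
|---|---|---|---|
| Grid [1] | Build a grid, control all grid intervals, bound sample multiplicities, and sandwich each block | Upper and lower Chernoff bounds | $O(v^2)$ |
| Tolerance limits [11, 16] | Couple to uniform variables and derive the law of their spacings | Upper and lower beta tail bounds, or conversion to binomials and both Chernoff bounds | $O(v)$ |
| Conditioning, as in sample compression [5, 8] | Condition on each pair of samples that could be endpoints, and treat the tails separately | Upper and lower Chernoff bounds | $O(s^2)$ |
| Section 4.1 | Count insertions | Markov's inequality | $2v+2$ |

Each of the first three routes consists of a reduction followed by a two-sided concentration theorem, which has a proof of its own. In Section 4.1, the count (1) does both jobs. The lower bound needs no second estimate, because an interval is light exactly when its complement is heavy. Repeated samples need no estimate either: the proof uses only the implication that a probe in $G$ takes an allowed place, and this holds in the presence of ties.

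The argument does not give the best constants. For the numerical choice of a sample size, the exact beta law or the bounds of [13] are preferable.

## 6 Conclusion

When no value has probability above $1/(100v)$, the intervals produced by `find-intervals` from $O(v\log(2v/\delta))$ independent samples have nearly equal mass with probability greater than $1-\delta$. We derived this theorem of [1] from one moment bound, obtained by counting insertions into a sorted list. The same bound accounts for the detection of frequent values, so it supports both sampling guarantees behind the colormap method.
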